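# Sharp Rank Dependence in Rademacher Bounds for Reshaped Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Rademacher complexity of low-rank completion models regularized by reshaped tensor nuclear norms. For every set of $m$ sampled entries, we show that the complexity of $K$-mode tensors with unit Frobenius norm and multilinear or CP rank at most $r$ lies between $\sqrt{\kappa}/m$ and $c_K\sqrt{\kappa+r^2+r\log m}/m$. Here $\kappa$ is the largest number of sampled entries in a small box or on a few parallel fibers. This strengthens the main theorem of Wimalawarne and Mamitsuka and removes its dependence on the reshaped dimensions. It also gains polynomial factors in the rank over the bounds given by recent sharp estimates for spectral norms of random tensors. For uniform sampling, we find the exact order of the complexity for every reshaping in a dense and a sparse regime.

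**Keywords** Tensor completion, Reshaping, Multilinear rank, CP rank, Rademacher complexity

## 1 Introduction

Tensor completion predicts the missing entries of a multiway array from a low-rank model. Convex formulations penalize a nuclear norm, either of the tensor itself [22] or of a balanced matrix formed from it [12]. Wimalawarne and Mamitsuka [21] unified these choices by merging arbitrary groups of modes before taking the nuclear norm. Their main theorem bounds the Rademacher complexity of the resulting model by a rank based component times a mode based component.

The mode based component estimates the spectral norm of a random sign tensor, a quantity that is now well understood [4,10,11,24]. However, even an exact value of this norm does not give the right complexity. The underlying duality argument lets every rank-one term of a model adapt to the noise separately. A tensor of multilinear rank $(r,\ldots,r)$ can need of order $r^{K-1}$ such terms, but they all share the same $K$ subspaces.

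In this paper, we bound the complexity of the low-rank class directly. We introduce a combinatorial parameter $\kappa$ of the sampling pattern and prove upper and lower bounds that match whenever $\kappa\ge r^2+r\log m$. They require neither random sampling nor incoherence. We then apply them to the reshaped and reshaped latent norms, and derive exact orders under uniform sampling.

Our notation is as follows. Tensors belong to $\mathbb R^{n_1\times\cdots\times n_K}$ with $K\ge2$, and $[n]=\{1,\ldots,n\}$. A mode-$k$ fiber is the set of positions obtained by fixing all indices except the $k$th. We write $W_{(k)}$ for the mode-$k$ unfolding and $\times_k$ for the mode-$k$ product with a matrix. The Frobenius, spectral and nuclear norms are $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. A contraction is a matrix with spectral norm at most one. The $i$th singular value of a linear map is $s_i(L)$, which is zero beyond its rank. Constants $c$ are absolute, constants $c_K$ depend only on $K$, and both may change between occurrences.

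## 2 Review of Rademacher Bounds for Low-Rank Tensors

Let $\mathrm S$ be a set of $m\ge1$ positions of a target tensor $\mathcal X$. Let $\Sigma$ have independent uniform signs $\sigma_\alpha$ on $\mathrm S$ and zeros elsewhere. We assume that the loss $l$ is $\Lambda$-Lipschitz in its second argument. By Rademacher contraction [9], the transductive complexity of a bounded class $\mathsf W$ satisfies

$$R_{\rm S}(l\circ\mathsf W):=\frac1m\mathbb E\sup_{\mathcal W\in\mathsf W}\sum_{\alpha\in\mathrm S}\sigma_\alpha l(\mathcal X_\alpha,\mathcal W_\alpha)\le\frac\Lambda m\mathbb E\sup_{\mathcal W\in\mathsf W}\langle\Sigma,\mathcal W\rangle.\tag{1}$$

This quantity controls the gap between test and training loss [16]. Equality holds in (1) for $l(x,w)=\Lambda|x-w|$ when the target entries exceed all predictions. Our lower bounds refer to this *equality case*.

A reshaping is a partition $D=(D_1,\ldots,D_M)$ of the modes with $M\ge2$. The reshaped tensor $\mathcal W_{(D)}$ has dimensions $N_j=\prod_{k\in D_j}n_k$. We consider rank bounds with $1\le r_k\le\min(n_k,\prod_{i\ne k}r_i)$, as holds for the multilinear rank of every nonzero tensor. We put

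$$r=\max_kr_k,\qquad\rho_D=\frac{\prod_kr_k}{\max_j\prod_{k\in D_j}r_k}.$$

Let $\mathsf W_D(t,\gamma)$ consist of the tensors with multilinear rank at most $(r_1,\ldots,r_K)$, $\|\mathcal W_{(D)}\|_*\le t$ and $\|\mathcal W_{(D)}\|_{\rm op}\le\gamma$. With its rank and largest singular value read as uniform bounds over the class, Theorem 1(a) of [21] states that

$$R_{\rm S}(l\circ\mathsf W_D(t,\gamma))\le\frac{c\Lambda}m\,\gamma\rho_D\log(4M)\sum_{j=1}^M\sqrt{N_j}.\tag{2}$$

Part (b) has the CP rank in place of $\rho_D$, and its proof uses $\gamma$ as a bound on the weights of a CP decomposition.

Two lines of work improve on (2). The first gives better estimates of the spectral norm. Boedihardjo [3] extended the matrix inequality of Bandeira and van Handel [1] to tensors, and Dai and Wang [4] obtained its sharp form. If every fiber of the reshaped tensor contains at most $d_D$ sampled positions, their result gives

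$$R_{\rm S}(l\circ\mathsf W_D(t,\gamma))\le\frac{c_K\Lambda}m\,\gamma\rho_D\sqrt{d_D+\log m}.\tag{3}$$

For random patterns, sharp estimates are given by Lucca and Pesenti [11], Zhou and Zhu [24], and Lin and Lu [10]. All of these leave the factor $\rho_D$ unchanged.

The second line counts parameters. Covering arguments [14,8] show that tensors of multilinear rank at most $(r_1,\ldots,r_K)$ and Frobenius norm at most $B$ satisfy

$$R_{\rm S}(l\circ\mathsf W)\le\frac{c_K\Lambda B}m\Big(\prod_kr_k+\sum_kn_kr_k\Big)^{1/2}.\tag{4}$$

Covering numbers for the CP rank are given in [23]. These bounds have the right rank dependence for a fully sampled tensor, but they make no use of the sparsity of $\mathrm S$.

## 3 Proposed Complexity Measure: Boxes and Bundles

We measure a sampling pattern through sets of positions on which a low-rank tensor can take arbitrary values.

**Definition 1 (Boxes and bundles)** A *box* is a set $I_1\times\cdots\times I_K$ with $|I_k|\le r_k$ for all $k$. A *mode-$k$ bundle* is a union of at most $r_k$ mode-$k$ fibers that together use at most $r_i$ indices in each mode $i\ne k$. We define

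$$\kappa=\max\{|\mathrm S\cap E|:E\text{ is a box or a bundle}\}.$$

For CP rank $r$, we define $\kappa_{\rm cp}$ as the largest number of sampled positions on at most $r$ fibers of one mode.

A tensor supported on a box or a bundle has multilinear rank at most $(r_1,\ldots,r_K)$. A tensor supported on $r$ fibers has CP rank at most $r$. Neither parameter depends on a reshaping.

## 4 Theory

Our main theorem holds for every sampling pattern. All proofs are in the appendices.

**Theorem 1** *Let $\mathrm S$ be any set of $m$ positions, and let $B>0$.*

*(a) If $\mathsf W$ is the class of tensors with multilinear rank at most $(r_1,\ldots,r_K)$ and $\|\mathcal W\|_{\rm F}\le B$, then*

$$R_{\rm S}(l\circ\mathsf W)\le\frac{c_K\Lambda B}m\sqrt{\kappa+r^2+r\log m}.$$

*(b) If $\mathsf W$ is the class of tensors with CP rank at most $r$ and $\|\mathcal W\|_{\rm F}\le B$, then*

$$R_{\rm S}(l\circ\mathsf W)\le\frac{c_K\Lambda B}m\sqrt{\kappa_{\rm cp}+r^2+r\log m}.$$

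*In the equality case of (1), these complexities are at least $\Lambda B\sqrt\kappa/m$ and $\Lambda B\sqrt{\kappa_{\rm cp}}/m$, respectively.*

Some additive term is necessary, already for rank-one matrices [15]. For the reshaped norms we obtain the following bound.

**Corollary 1** *For every sampling pattern and every reshaping,*

$$R_{\rm S}(l\circ\mathsf W_D(t,\gamma))\le\frac{c_K\Lambda}m\min\{t,\sqrt{t\gamma},\gamma\sqrt{\rho_D}\}\sqrt{\kappa+r^2+r\log m}.\tag{5}$$

*The upper bounds of Theorem 1 also hold with $B=t$ for the tensors of the stated rank whose reshaped latent nuclear norm [21] is at most $t$, for any collection of reshapings.*

Lemma 4 in Appendix B shows that

$$\kappa\le\rho_Dd_D,\qquad\kappa+r^2+r\log m\le c_K\Big(\prod_kr_k+\sum_kn_kr_k\Big)\le c_K\rho_D\max_jN_j.\tag{6}$$

Hence Theorem 1 implies both (2) and (4), up to a constant depending on $K$. It also implies (3) when $\rho_D\ge r^2$. For equal ranks, this condition covers every reshaping other than a single-mode unfolding.

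The CP bound of [21] follows, up to $c_K$, from the case $r=1$ and the triangle inequality. Part (b) needs no bound on the CP weights. This matters because the weights can be unbounded on the Frobenius unit ball [6].

The next theorem gives the exact order for the class in (2) under uniform sampling. Since (2) does not involve $t$, we take $t\ge\rho_D\gamma$, which gives the largest class.

**Theorem 2** *Let $K\ge3$, $n_k=n\ge2$, $r_k=r$ and $t\ge\rho_D\gamma$. Let $\mathrm S$ be a uniformly random set of $m$ positions, and put $p=m/n^K$. In the equality case of (1), the following hold for every reshaping $D$.*

*(a) If $pn\ge\max(r,\log n)$, then, up to constants depending on $K$,*

$$\mathbb E_{\rm S}R_{\rm S}(l\circ\mathsf W_D(t,\gamma))\asymp\frac{\Lambda\gamma}m\sqrt{\rho_D\,p\,(rn+r^K)}.$$

*(b) If $0<\epsilon<1$, $pn\le n^{-\epsilon}$ and $r\le\min(m,n^{\epsilon/(6K^2)})$, then, up to constants depending on $K$ and $\epsilon$,*

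$$\mathbb E_{\rm S}R_{\rm S}(l\circ\mathsf W_D(t,\gamma))\asymp\frac{\Lambda\gamma r}m.$$

*The upper bounds hold for every $\Lambda$-Lipschitz loss and every target.*

Table 1 compares these rates with the earlier bounds.

**Table 1:** Bounds on $m\,\mathbb E_{\rm S}R_{\rm S}/(\Lambda\gamma)$ without reshaping, for $r^{K-1}\le n$. Here $d=pn$ is the average number of samples on a fiber.

| Method | Regime of Theorem 2(a) | Regime of Theorem 2(b) |
|---|---|---|
| Wimalawarne and Mamitsuka [21] | $r^{K-1}\sqrt n$ | $r^{K-1}\sqrt n$ |
| Covering [14,8] | $r^{K/2}\sqrt n$ | $r^{K/2}\sqrt n$ |
| Duality with sharp spectral norms [4,10,11,24] | $r^{K-1}\sqrt d$ | $r^{K-1}$ |
| This paper (exact order) | $r^{K/2}\sqrt d$ | $r$ |

### 4.1 Consequences for Reshaping

In (2), merging modes lowers the rank based component and raises the mode based component. Corollary 1 shows that the second effect comes from the method of proof. A reshaping enters (5) only through the Frobenius radius that it enforces, and the dimensions $N_j$ do not appear. Merging modes can still increase the spectral norm of a given tensor, so $\gamma$ must be chosen separately for each reshaping.

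Like (2), these conclusions concern classes with a rank bound. They do not assert that a solution of the convex completion problem has low rank.

## 5 Conclusions

We determined the Rademacher complexity of low-rank tensors in a Frobenius ball, up to a constant depending on the order, for every pattern with $\kappa\ge r^2+r\log m$. The resulting bound for reshaped nuclear norms is attained under dense uniform sampling, and a separate argument gives the exact order under sparse sampling. We do not know whether the term $r^2$ in Theorem 1 can be removed. The exact order between the two regimes of Theorem 2 also remains open, and we have not optimized the dependence on $K$.

## A Gaussian Widths of Polynomial Images of Convex Sets

We write $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$, where $g$ is a standard Gaussian vector. The same expectation with random signs is at most $\sqrt{\pi/2}\,w(T)$. We use three further standard facts [9,19].

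- **(G1)** For a seminorm $\nu$, a set of Euclidean diameter at most $\Delta$ splits into at most $\exp(c\Delta^2(\mathbb E\nu(g))^2/\varepsilon^2)$ parts of $\nu$-diameter at most $\varepsilon$. This is the dual Sudakov inequality.
- **(G2)** For subsets $T_1,\ldots,T_P$ of the unit ball, $w(\bigcup_iT_i)\le\max_iw(T_i)+\sqrt{2\log P}$. This follows from Gaussian concentration.
- **(G3)** For at most $m$ contractions $Q_i$ and a standard Gaussian matrix $G$ with $s$ columns, $\mathbb E\max_i\|Q_iG\|_{\rm op}\le\max_i\|Q_i\|_{\rm F}+\sqrt s+\sqrt{2\log m}$. This follows from Chevet's inequality and (G2).

The next lemma follows the localization scheme of Dai and Wang [4], which builds on Bednorz, Martynek and Meller [2] and on van Handel's interpolation and contraction method [18]. The argument in [4] uses a geometric midpoint specific to rank-one tensors, together with operator norm control of changes in the derivative. To accommodate a core tensor, we use the arithmetic midpoint and control only the $q$th singular value of those changes.

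**Lemma 1** *Let $\mathsf K$ be a compact convex subset of the unit ball of a Euclidean space. Let $\Phi$ be a polynomial map into another Euclidean space, with derivative $L_x$ at $x$. Let $\beta$ be a continuous pseudometric on $\mathsf K$ and $q\ge1$ an integer. Suppose that, for all $x,y\in\mathsf K$:*

1. *$\|\Phi(x)\|\le1$ and $\|L_x\|_{\rm F}^2\le q$.*
2. *$\|\Phi(y)-\Phi(x)-L_x(y-x)\|\le\beta(x,y)\|x-y\|$.*
3. *$\beta(x,(x+y)/2)\le2\beta(x,y)$.*
4. *$s_q(L_x-L_y)\le\beta(x,y)$.*
5. *For all $\Delta,\varepsilon>0$, each subset of $\mathsf K$ of Euclidean diameter at most $\Delta$ splits into at most $\exp(q\Delta^2/\varepsilon^2)$ parts of $\beta$-diameter at most $\varepsilon$.*

*Then $w(\Phi(\mathsf K))\le c\sqrt q$.*

*Proof* Put $\phi(x,y)=\|\Phi(x)-\Phi(y)\|$ and $\omega_j=(2^j\phi+4^j\beta^2)^{1/2}$. Each $\omega_j$ is a pseudometric, and $2\omega_j^2\le\omega_{j+1}^2\le4\omega_j^2$.

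*Step 1: interpolation.* For $z\in\mathsf K$, let $\pi_jz$ attain

$$F_j(z)=\min_{x\in\mathsf K}\{\|x\|^2+\omega_j(z,x)^2\}\in[0,1].$$

Testing $\pi_jz$ at level $j-1$ gives $F_j(z)-F_{j-1}(z)\ge\omega_j(z,\pi_jz)^2/2$. Hence $\sum_{j\ge0}\omega_j(z,\pi_jz)^2\le2$. Define

$$e_j(z)=\omega_j(z,\pi_jz)+2^js_{2q4^j}(L_{\pi_jz})+2^{-j}.$$

Weyl's inequality and condition 4 give $s_{2q4^j}(L_{\pi_jz})\le s_{q4^j}(L_z)+\beta(z,\pi_jz)$. Also, $\sum_{j\ge0}q4^js_{q4^j}(L_z)^2\le\frac43\|L_z\|_{\rm F}^2$. Therefore

$$\sum_{j\ge0}e_j(z)^2\le c\qquad\text{for all }z\in\mathsf K.\tag{7}$$

*Step 2: local covering.* Fix $\eta=2^{-14}$. Suppose that $Z\subset\mathsf K$ has $\omega_j$-diameter at most $2\delta$ and that $e_j\le\eta\delta$ on $Z$. We claim that $Z$ splits into at most $\exp(cq4^j)$ parts of $\omega_{j+1}$-diameter at most $\delta/4$.

The set $X=\pi_jZ$ has $\omega_j$-diameter at most $4\delta$. Thus $2^j\phi\le16\delta^2$ and $2^j\beta\le4\delta$ on $X$. Take $x,y\in X$ with $\|x\|\ge\|y\|$, write $x=\pi_jz$ with $z\in Z$, and let $v=(x+y)/2$. By condition 3, both $2^j\beta(x,v)$ and $2^j\beta(y,v)$ are at most $8\delta$. Applying condition 2 at $v$ in both directions, the linear terms cancel and

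$$2^j\|\Phi(x)+\Phi(y)-2\Phi(v)\|\le8\delta\|x-y\|.$$

It follows that $\omega_j(x,v)^2\le72\delta^2+4\delta\|x-y\|$. The minimality of $x$ now gives

$$\tfrac14\|x-y\|^2\le\|x\|^2-\|v\|^2\le\omega_j(z,v)^2\le146\delta^2+8\delta\|x-y\|.$$

So $X$ has Euclidean diameter at most $45\delta$.

By condition 5, we can split $X$ into at most $\exp(cq4^j)$ parts on which $2^j\beta\le\eta\delta$. Fix a part and a point $x_0$ in it. Let $P$ project onto the leading $2q4^j$ left singular vectors of $L_{x_0}$, or onto its whole range if its rank is smaller. For $x$ in this part, condition 2 and the bound on $e_j$ give

$$2^j\|(I-P)(\Phi(x)-\Phi(x_0))\|\le90\eta\delta^2.$$

The vectors $2^jP(\Phi(x)-\Phi(x_0))$ lie in a ball of radius $16\delta^2$ and dimension at most $2q4^j$. By volume, this ball splits into at most $\exp(cq4^j)$ sets of diameter at most $\eta\delta^2$.

On each resulting part of $X$ we have $\omega_j^2\le182\eta\delta^2$. Its preimage in $Z$ therefore has $\omega_j$-diameter at most $16\sqrt\eta\,\delta=\delta/8$. This proves the claim.

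*Step 3: nets.* We construct finite sets $\mathsf N_j\subset\mathsf K$ and write $u_j(z)=\omega_j(z,\mathsf N_j)$. Conditions 1 and 5 give $\mathsf N_0$ with $\log|\mathsf N_0|\le4q$ and $u_0\le2$.

Given $\mathsf N_j$, label each $z$ by a nearest point $z_j\in\mathsf N_j$ and by the least $\delta\in2^{\mathbb Z}$ with $\delta\ge\max(u_j(z),e_j(z)/\eta)$. Apply Step 2 to each set of points with a common label. Let $\mathsf N_{j+1}$ contain one point from each nonempty part. Then

$$u_{j+1}(z)\le\tfrac12\max(u_j(z),e_j(z)/\eta).$$

By (7) and induction, $2^{-j}\le\delta\le c$, so at most $j+c$ values of $\delta$ occur. Hence $\log|\mathsf N_j|\le cq4^j$. Squaring the recursion and summing gives

$$\sum_{j\ge0}2^j\phi(z,z_j)\le\sum_{j\ge0}u_j(z)^2\le c.\tag{8}$$

*Step 4: chaining.* Let $\xi$ be the least number such that $|\langle g,\Phi(y)\rangle|\le\xi$ on $\mathsf N_0$ and

$$|\langle g,\Phi(y')-\Phi(y)\rangle|\le\xi\,2^j\phi(y,y')\qquad(j\ge0,\ y\in\mathsf N_j,\ y'\in\mathsf N_{j+1}).$$

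A union bound gives $\mathbb P(\xi>u)\le\sum_{j\ge0}\exp(4^j(cq-u^2/2))$, so $\mathbb E\xi\le c\sqrt q$. Telescoping along $\Phi(z_j)\to\Phi(z)$ and using (8), we obtain $\langle g,\Phi(z)\rangle\le c\xi$ for all $z$. □

## B Proofs of the Theoretical Results

We first prove three lemmas. The restriction of a tensor to $\mathrm S$ is denoted by $\mathcal W|_{\rm S}$.

**Lemma 2** *Let $J\subset[K]$, $|\mathrm S|\le m$, and $r_k\le r$ for $k\in J$. Suppose that, for each $k\in J$, every mode-$k$ fiber contains at most $b/r_k$ points of $\mathrm S$. Put $A^2=b+r^2+r\log m$. Consider the vectors*

$$(\mathcal C\times_{k\in J}U_k)|_{\rm S},$$

*where each $U_k\in\mathbb R^{n_k\times r_k}$ is a contraction and $\|\mathcal C\|_{\rm F}\le1$. The core $\mathcal C$ has dimension $r_k$ in modes $k\in J$ and $n_k$ in the others.*

*(a) For a fixed core, the set of these vectors has width at most $c_KA$.*

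*(b) Suppose also that $|\{\alpha\in\mathrm S:\alpha_k\in I_k\text{ for all }k\in J\}|\le b$ whenever $|I_k|\le r_k$. Then the same bound holds when the core varies.*

*Proof* We start with (b). Its assumption implies

$$\sum_{\alpha\in\mathrm S}\prod_{k\in J}a_k(\alpha_k)\le b\quad\text{whenever }a_k\in[0,1]^{n_k}\text{ and }\sum_ia_k(i)\le r_k.\tag{9}$$

Indeed, the sum is linear in each $a_k$, and the extreme points are indicators of sets of size at most $r_k$. The squared row norms of a contraction $U_k$ are admissible weights.

*Parameter space.* For $k\in J$, fix positive definite $r_k\times r_k$ matrices $\Gamma_k$ with $\Gamma_k^2\succeq I/r_k$ and $\|\Gamma_k\|_{\rm F}^2\le2$. Let $\mathsf K$ consist of all $x=(\mathcal C,U)$, with $U=(U_k)_{k\in J}$, such that

$$\|\mathcal C\|_{\rm F}\le1,\qquad\|\Gamma_k^{-1}C_{(k)}\|_{\rm op}\le1,\qquad\|U_k\|_{\rm op}\le1.$$

This is a compact convex subset of the unit ball for the Euclidean norm

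$$\|x\|^2=\frac1{2K+1}\Big(\|\mathcal C\|_{\rm F}^2+\sum_{k\in J}\|U_k\Gamma_k\|_{\rm F}^2\Big).$$

We verify Lemma 1 for $\Phi(x)=(\mathcal C\times_{k\in J}U_k)|_{\rm S}$, with $q=\lceil c_KA^2\rceil$ for a sufficiently large $c_K$.

*Condition 1.* Clearly $\|\Phi(x)\|\le1$. We compute the derivative in the coordinates $\mathcal C$ and $U_k\Gamma_k$, which are orthonormal up to a factor depending on $K$. The core block has squared Frobenius norm at most $b$ by (9).

For $k\in J$, put $Q=\bigotimes_{i\ne k}U_i$, where $U_i=I$ outside $J$. The $k$th block is

$$X\longmapsto(X\Gamma_k^{-1}C_{(k)}Q^\top)|_{\rm S}.\tag{10}$$

The matrix $QC_{(k)}^\top\Gamma_k^{-1}$ is a contraction with $r_k$ columns, and each of its rows is used at most $b/r_k$ times. So this block also has squared Frobenius norm at most $b$.

*Conditions 2–4.* For a mode-$k$ fiber $f$ and $H\in\mathbb R^{n_k\times r_k}$, let $H_f$ consist of the rows of $H$ indexed by the sampled positions on $f$. Define the seminorms

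$$\nu_k(H)=\max_f\|H_f\|_{\rm op},\qquad\nu(x)=\sum_{k\in J}\nu_k(U_k).$$

For any tensor $\mathcal Y$ of compatible size and any core allowed in $\mathsf K$,

$$\|(\mathcal Y\times_kH)|_{\rm S}\|\le\nu_k(H)\|\mathcal Y\|_{\rm F},\qquad\|\mathcal C\times_kH\|_{\rm F}\le\|H\Gamma_k\|_{\rm F}.\tag{11}$$

The first inequality follows by summing over fibers, and the second from $\|\Gamma_k^{-1}C_{(k)}\|_{\rm op}\le1$.

We claim that, for a constant $a$ depending only on $K$ and all $x,y\in\mathsf K$,

$$\|\Phi(y)-\Phi(x)-L_x(y-x)\|\le a\,\nu(x-y)\|x-y\|,\tag{12}$$

$$\|L_x-L_y\|_{\rm op}\le a\,\nu(x-y)\quad\text{if }x\text{ and }y\text{ have the same core}.\tag{13}$$

For (12), expand $\Phi(y)$ by multilinearity. Each remainder term contains at least two components of $y-x$, at least one of which is a factor matrix. Bound that component by the first inequality in (11). Bound a second component by its Frobenius norm if the core difference occurs, and by the second inequality in (11) otherwise. All other matrices have spectral norm at most two. For (13), telescope $(L_x-L_y)h$ one factor at a time. Each term contains one factor difference and one component of $h$, and (11) applies in the same way.

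Now define a norm on linear maps and a pseudometric on $\mathsf K$ by

$$\|L\|_\diamond=\frac1r\Big(\sum_{i\le r^2}s_i(L)^2\Big)^{1/2},\qquad\beta(x,y)=a\,\nu(x-y)+\|L_x-L_y\|_\diamond.$$

We have $s_{r^2}(L)\le\|L\|_\diamond\le\min(\|L\|_{\rm op},\|L\|_{\rm F}/r)$. Condition 2 follows from (12), and condition 4 from $q\ge r^2$.

For condition 3, let $v$ be the midpoint of $x=(\mathcal C,U)$ and $y=(\mathcal C',U')$. The derivative is affine in the core, so (13) gives

$$\|L_v-L_x\|_\diamond\le\tfrac a2\nu(x-y)+\tfrac12\|L_{(\mathcal C',U)}-L_x\|_\diamond\le a\,\nu(x-y)+\tfrac12\|L_y-L_x\|_\diamond.$$

Thus $\beta(x,v)\le2\beta(x,y)$.

*Condition 5.* By (G3), a standard Gaussian matrix $G$ satisfies

$$\mathbb E\,\nu_k(G\Gamma_k^{-1})\le\sqrt{r_k}\big(\sqrt{b/r_k}+\sqrt{r_k}+\sqrt{2\log m}\big)\le cA.\tag{14}$$

So the Gaussian mean of $\nu$ is at most $c_KA$.

For fixed contractions $U$, consider the seminorm $\nu_U(\mathcal C)=\|L_{(\mathcal C,U)}-L_{(0,U)}\|_\diamond$ on all cores. We show that its Gaussian mean is also at most $c_KA$. By the triangle inequality, it suffices to treat each map (10).

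This map is block diagonal, with blocks $Q_iC_{(k)}^\top\Gamma_k^{-1}$ for $i\in[n_k]$. Here $Q_i$ consists of the rows of $Q$ corresponding to the samples with $k$th index $i$. Each $Q_i$ is a contraction, and at most $m$ of them are nonzero. Let $I_0$ index the $r_k$ largest values of $\|Q_i\|_{\rm F}$. By (9),

$$\sum_{i\in I_0}\|Q_i\|_{\rm F}^2\le b,\qquad\|Q_i\|_{\rm F}^2\le b/r_k\quad(i\notin I_0).$$

For a standard Gaussian core, the blocks in $I_0$ have total expected squared Frobenius norm at most $b\|\Gamma_k^{-1}\|_{\rm F}^2\le br^2$. Their expected $\diamond$-norm is therefore at most $\sqrt b$. By (G3), the direct sum of the other blocks has expected operator norm at most $cA$, exactly as in (14). This proves the bound on the mean of $\nu_U$.

Take a subset of $\mathsf K$ of diameter at most $\Delta$. Use (G1) to split it into parts of $a\nu$-diameter at most $\varepsilon/4$. In each part, fix the factors $U^0$ of one point, and split again so that the cores have $\nu_{U^0}$-diameter at most $\varepsilon/4$. By (13), the final parts have $\beta$-diameter at most $\varepsilon$. Their number is at most $\exp(c_KA^2\Delta^2/\varepsilon^2)$. This is condition 5, and Lemma 1 gives $w(\Phi(\mathsf K))\le c_KA$.

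*Choice of the weights.* By the higher-order singular value decomposition [5], every tensor in (b) has a representation in which each $C_{(k)}C_{(k)}^\top$, $k\in J$, is diagonal with trace at most one. Round each diagonal entry up to a positive multiple of $1/r_k$, and call the result $\Gamma_k^2$. Its trace is at most two, so there are at most $\binom{2r_k}{r_k}\le4^{r_k}$ possibilities. Thus at most $4^{Kr}$ sets $\Phi(\mathsf K)$ cover the class, and (G2) proves (b).

For (a), take $\Gamma_k^2=C_{(k)}C_{(k)}^\top+I/r_k$, omit the core from the parameter space, and use $\beta=a\nu$. The conditions of Lemma 1 follow from the bound on (10), from (12)–(14) and from (G1). None of these uses (9). □

The next lemma is a covering bound of the type studied in [23]. We prove the form we need by Dudley's random separation argument [7].

**Lemma 3** *Let $r_k\le r$ and $0<\varepsilon\le1$. The tensors of CP rank at most $r$ in the unit ball of $\mathbb R^{r_1\times\cdots\times r_K}$ have an $\varepsilon$-net of size at most $\exp(c_Kr^2\log(2/\varepsilon))$.*

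*Proof* Take $P\ge2$ such tensors with pairwise distances at least $\varepsilon$. For any two of them, the angle between $(\mathcal C,1)$ and $(\mathcal C',1)$ is at least $\varepsilon/2$. An affine function with independent standard Gaussian coefficients thus gives them opposite signs with probability at least $\varepsilon/(2\pi)$.

Put $v=r\sum_kr_k$ and $s=v+\lceil4\pi\varepsilon^{-1}\log P\rceil$. By a union bound, some $s$ affine functions give the $P$ tensors distinct sign patterns without zeros. These functions are polynomials of degree at most $K$ in the $v$ entries of the CP factors. Warren's theorem [20] states that $s\ge v$ such polynomials have at most $(4eKs/v)^v$ sign patterns without zeros.

Hence $u=v^{-1}\log P$ satisfies $u\le\log(4eK(2+4\pi u/\varepsilon))$, which gives $u\le c\log(2K/\varepsilon)$. A maximal separated set is the required net. □

**Lemma 4** *If $\mathcal W$ has multilinear rank at most $(r_1,\ldots,r_K)$ and $\|\mathcal W_{(D)}\|_{\rm op}\le\gamma$, then $\|\mathcal W\|_{\rm F}\le\gamma\sqrt{\rho_D}$ and $\|\mathcal W_{(D)}\|_*\le\gamma\rho_D$. Moreover, (6) holds.*

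*Proof* Let $D_1$ maximize $\prod_{k\in D_j}r_k$, and take a Tucker decomposition with orthonormal factors. The reshaped core has the same three norms as $\mathcal W_{(D)}$. As in [21], split it into its $\rho_D$ fibers along the first mode. Each has length at most $\gamma$, which gives both norm bounds.

A box, or a mode-$k$ bundle with $k\in D_1$, lies on at most $\rho_D$ fibers of the reshaped tensor. A mode-$k$ bundle with $k\notin D_1$ lies on at most $r_k\le\rho_D$ such fibers. Hence $\kappa\le\rho_Dd_D$.

Next, $\kappa\le\prod_kr_k+\sum_kn_kr_k$ and $r^2\le\sum_kn_kr_k$. Also, $r\log m\le r^2+\log^2m\le r^2+c_K\max_kn_k$. This gives the second inequality in (6).

Finally, $\prod_kr_k\le\rho_DN_1$. For $k\in D_1$, we have $n_kr_k\le n_k\prod_{i\ne k}r_i\le\rho_DN_1$. For $k\notin D_1$, we have $n_kr_k\le\rho_D\max_jN_j$. □

**Proof of Theorem 1:** We may take $B=1$. For the lower bounds, choose a set $E$ attaining $\kappa$ or $\kappa_{\rm cp}$. The tensor equal to $\Sigma/\sqrt{|\mathrm S\cap E|}$ on $E$ and zero elsewhere belongs to the class. Its inner product with $\Sigma$ is $\sqrt{|\mathrm S\cap E|}$.

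For the upper bounds, it suffices by (1) to bound $w(\mathsf W|_{\rm S})$. This width is subadditive over partitions of $\mathrm S$.

(a) Order the modes so that $r_1\ge\cdots\ge r_K$. Call a mode-$k$ fiber *heavy* if it contains more than $\kappa/r_k$ points of $\mathrm S$. Let $\mathrm S_k$ consist of the points for which $k$ is the last mode with a heavy fiber through the point. Let $\mathrm S_0$ contain the points on no heavy fiber.

We apply Lemma 2(b) to $\mathrm S_k$ with $J=\{k+1,\ldots,K\}$ and $b=\kappa$. Its fiber assumption holds by construction. For $k=0$, its second assumption holds by the definition of a box.

For $k\ge1$, fix sets $I_i$ with $|I_i|\le r_i$ for $i>k$. Consider the heavy mode-$k$ fibers whose $i$th index lies in $I_i$ for all $i>k$. Any collection of at most $r_k$ of them is a bundle, since $r_i\ge r_k$ for $i<k$. There are fewer than $r_k$ of them, because otherwise a bundle would contain more than $\kappa$ samples. So they form a single bundle and contain at most $\kappa$ samples in total. This verifies the second assumption. Summing over the $K+1$ sets proves (a).

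(b) In each mode, fewer than $r$ fibers contain more than $\kappa_{\rm cp}/r$ samples. All these fibers together contain at most $K\kappa_{\rm cp}$ samples, which contribute at most $\sqrt{K\kappa_{\rm cp}}$ to the width. Lemma 2(a) applies to the remaining samples with $J=[K]$, $r_k=\min(r,n_k)$ and $b=\kappa_{\rm cp}$.

Each tensor in the class has a Tucker decomposition with orthonormal factors. Its core $\mathcal C=\mathcal W\times_{k\in[K]}U_k^\top$ has CP rank at most $r$. Let $\mathcal C_j$ approximate it in a $2^{-j}$-net from Lemma 3, and put $\mathcal C_0=0$. The increment $\mathcal C_j-\mathcal C_{j-1}$ has norm at most $3\cdot2^{-j}$ and takes at most $\exp(c_Kr^2j)$ values. By Lemma 2(a) and (G2), the width on the remaining samples is at most

$$\sum_{j\ge1}3\cdot2^{-j}c_K\big(A+r\sqrt j\big)\le c_KA,\qquad A^2=\kappa_{\rm cp}+r^2+r\log m.\qquad\square$$

**Proof of Corollary 1:** Apply Theorem 1 with Lemma 4 and the inequalities

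$$\|\mathcal W\|_{\rm F}\le\|\mathcal W_{(D)}\|_*,\qquad\|\mathcal W\|_{\rm F}^2\le\|\mathcal W_{(D)}\|_*\|\mathcal W_{(D)}\|_{\rm op}.$$

The latent norm is the infimum of $\sum_g\|\mathcal W^{(g)}_{(D^{(g)})}\|_*$ over decompositions $\mathcal W=\sum_g\mathcal W^{(g)}$. It therefore also dominates $\|\mathcal W\|_{\rm F}$. □

**Proof of Theorem 2:** We take $\gamma=1$. By Lemma 4, the nuclear norm constraint holds automatically. Since $\mathbb P(F\subset\mathrm S)\le p^{|F|}$ for each set $F$ of positions,

$$\mathbb Ee^{\lambda|\mathrm S\cap E|}\le\exp\big((e^\lambda-1)p|E|\big)\qquad(\lambda\ge0).\tag{15}$$

*(a) Upper bound.* There are at most $(K+1)n^{Kr}$ nonempty boxes and bundles, each of size at most $rn+r^K$. Jensen's inequality and (15) with $\lambda=1$ give $\mathbb E\kappa\le2p(rn+r^K)+c_Kr\log n$. Since $pn\ge\max(r,\log n)$, the bound follows from (5).

*(a) Lower bound.* Put $s=\lfloor n/r\rfloor$. Let $U\in\mathbb R^{n\times r}$ have as columns the normalized indicators of $r$ disjoint sets of size $s$. Define

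$$\mathcal Y=\Sigma\times_2U^\top\cdots\times_KU^\top.$$

Each entry $Y$ is $s^{-(K-1)/2}$ times a sum of signs. The number of signs has mean $\mu=ps^{K-1}\ge1/2$ and second moment at most $\mu+\mu^2$. Thus $\mathbb EY^2=p$ and $\mathbb EY^4\le9p^2$, and Hölder's inequality gives $\mathbb E|Y|\ge\sqrt p/3$.

The entries of $\mathcal Y$ are identically distributed, and their joint law is invariant under entrywise sign changes. The class contains $\mathcal C\times_1U_1\times_2U\cdots\times_KU$ whenever $\|\mathcal C_{(D)}\|_{\rm op}\le1$ and $U_1$ is a contraction. Averaging over the magnitudes of the entries by Jensen's inequality gives

$$\mathbb E\sup_{\mathcal W}\langle\Sigma,\mathcal W\rangle\ge\frac{\sqrt p}3\,\mathbb E\sup_{\mathcal C,U_1}\langle\mathcal E,\mathcal C\times_1U_1\rangle,\tag{16}$$

where $\mathcal E$ is an $n\times r\times\cdots\times r$ tensor of independent signs.

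A tensor of independent signs with at most $K$ modes and largest dimension $N$ has expected spectral norm at most $c_K\sqrt N$ [17]. We use this for two choices in (16).

First, let $U_1$ select the first $r$ coordinates. Let $\mathcal C$ be the corresponding part of $\mathcal E$, divided by its reshaped spectral norm. The largest reshaped dimension is $r^K/\rho_D$. By Jensen's inequality, the last expectation in (16) is at least $\sqrt{\rho_Dr^K}/c_K$.

Second, by Markov's inequality there is a fixed $r\times\cdots\times r$ sign tensor $\mathcal Z$ with

$$\|\mathcal Z_{(D)}\|_{\rm op}\le c_K\sqrt{r^K/\rho_D},\qquad\|Z_{(1)}\|_{\rm op}\le c_K\sqrt{r^{K-1}}.$$

Put $X=E_{(1)}Z_{(1)}^\top$, so that $\sup_{U_1}\langle\mathcal E,\mathcal Z\times_1U_1\rangle=\|X\|_*$. The Khintchine–Kahane inequality gives $(\mathbb E\|X\|_{\rm F})^2\ge nr^K/c$. Hoeffding's inequality on nets of the two unit spheres gives $\mathbb E\|X\|_{\rm op}\le c\sqrt n\,\|Z_{(1)}\|_{\rm op}$. By $\|X\|_{\rm F}^2\le\|X\|_*\|X\|_{\rm op}$ and Cauchy–Schwarz,

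$$\mathbb E\|X\|_*\ge\frac{(\mathbb E\|X\|_{\rm F})^2}{\mathbb E\|X\|_{\rm op}}\ge\frac{\sqrt{nr^{K+1}}}{c_K}.$$

After normalizing $\mathcal Z$, the last expectation in (16) is at least $\sqrt{\rho_Drn}/c_K$. The two choices together prove (a).

*(b) Lower bound.* From here on, $c$ may depend on $K$ and $\epsilon$. We may assume that $n$ is large, since bounded $n$ only affects the constants.

With probability at least $1-Kr^2/n\ge1/2$, the first $r$ sampled positions have distinct indices in every mode. Keeping only these entries of $\Sigma$ gives a tensor of rank at most $r$. Every reshaping of it has spectral norm one, and its inner product with $\Sigma$ is $r$.

*(b) Upper bound.* Call a nonempty product set an *$s$-block* if each side is $[n]$ or has at most $s$ elements. There are at most $n^{2Ks}$ such sets. Apply (15) with $\lambda=1$ and with $\lambda=(\epsilon/2)\log n$, and take a union bound. With probability at least $1-n^{-K}$, for all integers $s\ge1$ and all $s$-blocks $E$,

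$$|\mathrm S\cap E|\le2p|E|+cs\log n,\tag{17}$$

$$|\mathrm S\cap E|\le cs\quad\text{if }p|E|\le sn^{-\epsilon/2}.\tag{18}$$

Given $\mathrm S$, Hoeffding's inequality and a union bound show that, with probability at least $1-n^{-K}$, for every $s$ and all $z_k\in\{0,\pm1\}^n$ with supports of size at most $s$,

$$\langle\Sigma,z_1\otimes\cdots\otimes z_K\rangle^2\le cs\log n\,\Big|\mathrm S\cap\prod_k\operatorname{supp}z_k\Big|.\tag{19}$$

The supremum over the class never exceeds $\sqrt{m\rho_D}\le n^K$, so the failure events contribute at most two. We now assume (17)–(19).

Write $\mathcal W=\mathcal C\times_{k\in[K]}U_k$ with orthonormal factors, and let $a_k(i)$ be the squared norm of row $i$ of $U_k$. Since $\|\mathcal C\|_{\rm op}\le\|\mathcal C_{(D)}\|_{\rm op}\le1$, we have $|\mathcal W_\alpha|\le\prod_k\sqrt{a_k(\alpha_k)}$.

We separate large and small coordinates, as is usual for sparse random tensors [13,24]. Put $h=n^{\epsilon/(2K)}$ and call a row *large* if $a_k(i)>r/h$. Each factor has at most $h$ large rows. Splitting every factor into its large and small rows expresses $\mathcal W$ as a sum of $2^K$ terms.

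*Terms with at most two small factors.* Such a term is the restriction of $\mathcal W$ to a product set $E_0$ with at least $K-2$ sides of size at most $h$. Consider a subset of $\mathrm S\cap E_0$ that uses $s$ indices in total, counted separately in each mode. It lies in an $s$-block $E$ with $p|E|\le pnsh^{K-2}\le sn^{-\epsilon/2}$. By (18) it has at most $cs$ points, so one of its indices is used at most $cK$ times.

Repeatedly removing the points through such an index partitions $\mathrm S\cap E_0$ into sets $\mathrm S'_1,\ldots,\mathrm S'_K$. In $\mathrm S'_k$, each mode-$k$ index occurs at most $cK$ times. By Cauchy–Schwarz,

$$\sum_{\alpha\in\mathrm S'_k}|\mathcal W_\alpha|\le\sqrt{cKr}\,\Big(\sum_{\alpha\in\mathrm S}\prod_{i\ne k}a_i(\alpha_i)\Big)^{1/2}\le cr.$$

The last step uses the extreme point argument for (9), followed by (18) for blocks with one side $[n]$ and all other sides of size at most $r$.

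*Terms with at least three small factors.* Such a term is a sum of $r^K$ tensors $x_1\otimes\cdots\otimes x_K$ with coefficients of magnitude at most one. All $\|x_k\|_2\le1$, and three of the vectors satisfy $\|x_k\|_\infty^2\le r/h$. Write

$$x_k=\int_0^{\|x_k\|_\infty}z_k(\tau)\,d\tau,\qquad z_k(\tau)=\operatorname{sign}(x_k)\mathbf 1_{\{|x_k|>\tau\}}.$$

The support of $z_k(\tau)$ has size at most $s(\tau)=\min(n,\lceil\tau^{-2}\rceil)$, and $\int_0^1\sqrt{s(\tau)}\,d\tau\le c\log n$.

Fix $\tau_1,\ldots,\tau_K$ in the ranges of integration, and order the numbers $s(\tau_k)$ as $s_1\ge\cdots\ge s_K$. Then $s_3\ge h/r$. The product of the supports lies in an $s_2$-block of size at most $ns_2\cdots s_K$. By (17), (19) and $pn\le r/h$,

$$\Big\langle\Sigma,\bigotimes_kz_k(\tau_k)\Big\rangle^2\le cs_1\log n\,(pns_2\cdots s_K+s_2\log n)\le c\,\frac rh\log^2n\prod_ks_k.$$

After integration, the whole term contributes at most $cr^K\sqrt{r/h}\,(\log n)^{K+1}$. This is bounded by a constant, because $r^{2K+1}/h\le n^{-\epsilon(K-1)/(6K^2)}$.

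Adding the $2^K$ terms gives $\langle\Sigma,\mathcal W\rangle\le cr$ for every tensor in the class, which proves (b). □
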